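# On Disjoint Critical Vertex Sets and the Minimum Number of Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal perfect critical vertex set of a graph is an inclusion-minimal support of a Laplacian eigenvector. The minimum number $\tau$ of leaders is the least number of vertices meeting all these sets, so it is at least the largest number $\nu$ of pairwise disjoint ones. We determine when this lower bound has the right order, for every class of graphs closed under taking subgraphs and subdividing edges. An inequality $\tau\le c\nu$ holds on such a class if and only if the class has bounded treewidth and, for some $k$, contains no $k$-braid. A $k$-braid is a chain of $k$ graphs joined at cut vertices, each crossed by $k$ edge-disjoint paths. When these conditions hold, a leader set within a constant factor of the minimum can be found in polynomial time. When they fail, the class contains graphs with $\nu=1$ and arbitrarily large $\tau$.

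**Keywords:** controllability, leader selection, critical vertex set, Erdős–Pósa property, treewidth, subdivision

## 1 Introduction

A set of leaders controls an undirected network exactly when it meets the support of every Laplacian eigenvector. Dai, Yu and Xie [1] named the minimal supports *minimal perfect critical vertex sets* (MPCVSs) and used them to locate leaders. They end with two trees that each need two leaders. In the first, the reason is a pair of disjoint MPCVSs. In the second, it is three MPCVSs that meet pairwise but have no common vertex.

These examples suggest a question. *If a graph needs many leaders, must it have many disjoint MPCVSs?*

The MPCVSs in [1] depend on the arithmetic of the path lengths. We therefore ask for the shapes of graphs on which the answer is yes whatever those lengths are. For classes closed under subgraphs and subdivision, we show that there are exactly two obstacles: large treewidth and large braids. Without them, the number of leaders is at most a constant times the number of disjoint MPCVSs. With either of them, arbitrarily many leaders may be needed although every two MPCVSs intersect.

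### 1.1 Literature Review

The leader–follower model is due to Tanner [2]. Paths and cycles were treated by Parlangeli and Notarstefano [3]. The paper [1] describes the MPCVSs of a path through the odd prime factors of its order, and Dai [4, 5] applied the concept to further graphs. Olshevsky [6] showed that, for general symmetric matrices, minimal controllability is NP-hard to approximate within a logarithmic factor, and that a greedy algorithm attains a logarithmic factor. See [7] for a recent survey. We know of no earlier upper bound on the number of leaders in terms of the number of disjoint MPCVSs.

The closest result concerns zero forcing, where forts take the place of eigenvector supports. Cameron, Janssen, Mathew and Zhang [8] proved that the zero forcing number is at most $\mathrm{pw}(G)+1$ times the largest number of disjoint forts, where pw denotes pathwidth. For MPCVSs, Corollary 1 shows that no bound exists at pathwidth 3, while Theorem 1 covers classes of unbounded pathwidth.

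Our upper bound is a reduction to a piercing theorem of N. Alon [9]. The lower bound starts from paths that pairwise share an edge. The planar system of such paths is the example of Garg, Vazirani and Yannakakis [10]. Chains of bottleneck vertices also occur in the edge-packing counterexamples of Bruhn, Heinlein and Joos [11].

On each path we place an eigenvector of the kind found in [1, 3]. The difficulty is to exclude all other localized eigenvectors. For metric graphs with generic real lengths, non-vanishing of eigenfunctions was proved by Berkolaiko and Liu [12]. L. Alon [13] strengthened this using an irreducibility theorem of Kurasov and Sarnak. We borrow the codimension idea of [13] and the scattering matrix of [14]. Our lengths must be integers in prescribed residue classes, so an arithmetic argument is needed as well.

### 1.2 Notations and Preliminary Results

Graphs are finite, simple and unweighted unless stated otherwise, and $L$ is the Laplacian of $G=(V,E)$. A *leader set* is a set of vertices under which $G$ is controllable.

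**Proposition 1** ([1, Proposition 2 and Remark 2]). *A set $Y\subseteq V$ is a leader set if and only if no eigenvector of $L$ vanishes on $Y$, that is, if and only if $Y$ meets every MPCVS.*

Let $\tau(G)$ be the least size of a leader set, and let $\nu(G)$ be the largest number of pairwise disjoint MPCVSs. Then $\nu(G)\le\tau(G)$.

We use tree decompositions in the usual sense. The empty graph has *treedepth* 0. A graph has treedepth at most $h$ if deleting a suitable vertex from each component leaves treedepth at most $h-1$. Treedepth does not increase on passing to a subgraph. The following four results will be used.

**Proposition 2** ([9]). *Consider a family of subgraphs of a tree, each with at most $d$ components. If it has no $s+1$ pairwise vertex-disjoint members, then some set of at most $2d^2s$ vertices meets every member.*

**Proposition 3** ([15]; [16, Section 15.4]). *For every nonempty $R\subseteq V$ there are a tree $\Gamma$ on $R$ and a partition $(C_r)_{r\in R}$ of $V$, with $r\in C_r$, having the following property. For each edge $f$ of $\Gamma$, the unions of the parts over the two components of $\Gamma-f$ are the sides of a minimum edge cut of $G$ between the ends of $f$.*

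**Proposition 4** ([17]). *Let $W$ be an algebraic subset of $(\mathbb C^*)^n$. The points of $W$ whose coordinates are roots of unity lie in finitely many cosets*
$$\{\xi:\ \xi^\gamma=\zeta^\gamma\text{ for all }\gamma\in\Lambda\}\subseteq W .$$
*Here $\xi^\gamma=\prod_i\xi_i^{\gamma_i}$, the point $\zeta$ has finite order, and $\Lambda$ is a subgroup of $\mathbb Z^n$ whose rank is the codimension of the coset.*

**Proposition 5** ([18]). *For each planar graph of maximum degree at most 3, every graph of sufficiently large treewidth contains a subdivision of it.*

Section 2 gives the definitions and a property of all MPCVSs. Section 3 proves the upper bound and gives the algorithm. Section 4 constructs graphs with $\nu=1$ and large $\tau$, and ends with the characterization, Theorem 4. Section 5 concludes.

## 2 Nearly Connected Vertex Sets, Braids and Webs

### 2.1 Three Definitions

**Definition 1 (nearly connected vertex set).** A nonempty set $S\subseteq V$ is *nearly connected* if it lies in a connected subgraph $F$ such that every edge of $F$ has an end in $S$, and every vertex of $F$ outside $S$ has degree at most 2 in $F$. We call $F$ a *witness* for $S$.

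**Definition 2 (braid).** Let $k\ge2$. A *$k$-braid* consists of distinct vertices $v_0,\dots,v_k$, its *hubs*, and graphs $B_1,\dots,B_k$, its *links*. Each $B_i$ is a union of $k$ edge-disjoint paths from $v_{i-1}$ to $v_i$. The links $B_i$ and $B_{i+1}$ share only $v_i$, and nonconsecutive links are disjoint.

We write $\mathcal B_k$ for the class of graphs that have treewidth less than $k$ and no $k$-braid as a subgraph.

**Definition 3 (web).** Let $q\ge2$. A *$q$-web* is a union of paths $P_1,\dots,P_q$ whose $2q$ ends are distinct and have degree 1 in the union, such that every two of the paths share an edge and no three do.

For example, a chain of $k$ copies of $K_{2,k}$ is a $k$-braid. There are also outerplanar $k$-braids. Start with a path of $k$ edges and, $k-1$ times, add a new path by erecting a triangle on every edge of the latest path.

### 2.2 A Necessary Condition for Minimal Perfect Critical Vertex Sets

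An MPCVS may induce many components, and a vertex outside it may be adjacent to many of them. Minimality nevertheless allows the components to be joined two at a time.

**Lemma 1.** *Every MPCVS is nearly connected.*

**Proof.** Let the MPCVS $S$ be the support of $y$, where $Ly=\lambda y$. Let $S_1,\dots,S_j$ be the components of $G[S]$, and let $y^{(i)}$ equal $y$ on $S_i$ and zero elsewhere. Let $A$ be the matrix with columns $(L-\lambda I)y^{(i)}$. Its rows indexed by $S$ are zero, and $A\mathbf 1=0$.

If $\ker A$ had dimension at least 2, it would contain a nonzero vector with a zero coordinate. This would give an eigenvector with smaller support. Hence $A$ has $j-1$ independent rows, indexed by distinct vertices outside $S$.

Each of these rows sums to zero, so it is a combination of vectors $e_i-e_{i'}$ with $i,i'$ in its support. We can therefore replace the rows, one at a time, by such vectors while keeping independence. The resulting $j-1$ pairs $\{i,i'\}$ form a tree on $\{1,\dots,j\}$. The vertex whose row gave $\{i,i'\}$ has a neighbor in $S_i$ and a neighbor in $S_{i'}$. Adding these two edges to $G[S]$, for each pair, gives a witness. ∎

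## 3 Minimal Perfect Critical Vertex Sets of Graphs without Braids

### 3.1 Connectivity Properties

For $N\ge2$, let $G_N$ be the graph on the vertices of $G$ of degree at least $N$, in which two vertices are adjacent when $G$ has $N$ internally disjoint paths between them.

**Lemma 2.** *Let $G\in\mathcal B_k$. If distinct vertices $u,v$ are joined by $kN^{k-1}$ edge-disjoint paths, then they lie in one component of $G_N$.*

**Proof.** Choose the paths with least total length and direct them from $u$ to $v$. Their union has no directed cycle, since deleting one would leave an integral flow of the same value on fewer edges. Order its vertices so that all edges go forward.

Let $j\le k$ be largest such that some vertices $u=v_0<\dots<v_j=v$ lie together on at least $kN^{k-j}$ of the paths. The value $j=1$ qualifies. If $j=k$, cutting $k$ of these paths at the $v_i$ gives a $k$-braid, because the $i$th link lies in the interval $[v_{i-1},v_i]$. So $j<k$.

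Suppose that $v_{i-1}$ and $v_i$ are not joined by $N$ internally disjoint paths. By Menger's theorem, fewer than $N$ elements meet all paths between them, each element being an inner vertex or the edge $v_{i-1}v_i$. One element lies on more than $kN^{k-j-1}$ of our segments from $v_{i-1}$ to $v_i$. The segments are edge-disjoint, so this element is a vertex. Inserting it in the sequence contradicts the choice of $j$. Hence $v_0\cdots v_j$ is a path of $G_N$. ∎

**Lemma 3.** *If $G\in\mathcal B_k$ and $N=k^5+k$, then $G_N$ has no path with $k$ edges. In particular, its treedepth is at most $k$.*

**Proof.** Suppose $v_0\cdots v_k$ is such a path. Among $N$ internally disjoint paths from $v_{i-1}$ to $v_i$, at most $k-1$ contain another $v_j$ and at most one is a single edge. Keep $k^5$ of the others.

The interiors of the kept paths are $k^6$ connected sets, and each vertex lies in at most $k$ of them. A bag of size at most $k$ meets at most $k^2$ of them. Their intersection graph therefore has treewidth less than $k^2$, and so has fewer than $k^8$ edges.

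Choose $k$ paths at random from each of the $k$ families, independently. Two paths with intersecting interiors belong to different families, so both are chosen with probability $k^{-8}$. Some choice therefore has disjoint interiors, and it is a $k$-braid. This is a contradiction.

A depth-first search forest of $G_N$ thus has at most $k$ levels, which gives the bound on treedepth. ∎

### 3.2 Upper Bound on the Number of Leaders

The *trace* of $S\subseteq V$ in a tree decomposition is the subforest induced by the nodes whose bags meet $S$. A *$(b,d)$-decomposition* is a tree decomposition with bags of size at most $b$ in which the trace of every nearly connected set has at most $d$ components.

**Lemma 4.** *For all $k,N\ge2$ and $h\ge0$ there is $b$ with the following property. If $G\in\mathcal B_k$ and $G_N$ has treedepth at most $h$, then $G$ has a $(b,2^h)$-decomposition.*

**Proof.** We use induction on $h$, for all $k$ and $N$ at once. Components can be treated separately, so let $G$ be connected.

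Suppose first that $G_N$ is empty, as it is when $h=0$. Then all degrees are less than $N$. Take a tree decomposition with bags of size at most $k$ and replace each bag by its closed neighborhood. The new trace of $S$ is the old trace of the closed neighborhood of $S$. That neighborhood is connected when $S$ is nearly connected, and in particular when $S$ is a single vertex. So we have a $(kN,1)$-decomposition.

Otherwise, let $R$ contain one vertex from each component of $G_N$, chosen so that $G_N-R$ has treedepth at most $h-1$. Put $M=kN^{k-1}$, and take $\Gamma$ and $(C_r)$ from Proposition 3. By Lemma 2, the cut of each edge $f$ of $\Gamma$ has fewer than $M$ edges. Both of its sides are connected, since it is a minimum cut between two vertices of a connected graph. Let $Z_f$ be the set of ends of its edges, so that $|Z_f|<2M$.

*Step 1: the pieces.* For $r\in R$, form a simple graph $G^r$ as follows. For each edge $f$ of $\Gamma$ at $r$, contract the side not containing $r$ to one vertex $u_f$. Each $u_f$ has degree less than $M$.

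We claim that $G^r\in\mathcal B_{kM}$. It is a minor of $G$, so its treewidth is less than $k$. Suppose it contains a $kM$-braid. No $u_f$ can be a hub. Lift the $kM$ paths of each link to $G$, routing them through the contracted connected sets. Lifts of different links meet only in hubs. Each edge of $G$ lies on at most $M$ lifts, so by Menger's theorem each lifted link contains $k$ edge-disjoint paths between its hubs. This gives a $k$-braid in $G$, a contradiction.

Internally disjoint paths between uncontracted vertices also lift to $G$. Since $M\ge N$ and $C_r\cap R=\{r\}$, the graph $(G^r-r)_M$ is a subgraph of $G_N-R$. By induction, $G^r-r$ has a $(b',2^{h-1})$-decomposition, where $b'$ depends only on $k,N,h$.

Add $r$ to every bag and call the result $T_r$. A set containing $r$ has the whole tree as its trace. A nearly connected set of $G^r$ that avoids $r$ is a union of at most two nearly connected sets of $G^r-r$, because $r$ has degree at most 2 in its witness. Hence $T_r$ is a $(b'+1,2^h)$-decomposition of $G^r$.

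*Step 2: gluing.* Root $\Gamma$ and make the following changes.

- In every bag of $T_r$, replace each $u_f$ by the set $Z_f$.
- If $g$ joins $r$ to its parent, add $Z_g$ to every bag of $T_r$.
- If $f$ joins $r$ to a child $s$, join a node of $T_r$ whose bag contained $u_f$ to any node of $T_s$.

We obtain a tree $T$ with bags of size at most $b=2M(b'+2)$. Every edge of $G$ lies inside some $C_r$ or some $Z_f$, and hence in a bag.

Let $v\in C_s$. The edges $f$ with $v\in Z_f$ form, together with $s$, a subtree $\Gamma_v$ of $\Gamma$. The vertex $v$ occurs in $T_r$ exactly when $r\in\Gamma_v$. There it occurs either in every bag, or in the bags that contained its image in $G^r$ or one of certain neighbors of that image. These bags form a subtree of $T_r$. Moreover, $v$ occurs at both ends of the joining edge for each edge of $\Gamma_v$. So $T$ is a tree decomposition of $G$.

*Step 3: traces.* Let $S$ be nearly connected in $G$, with witness $F$. Let $\Gamma_F$ be the smallest subtree of $\Gamma$ containing all $s$ for which $C_s$ meets $F$. For each edge $f$ of $\Gamma_F$, the graph $F$ has an edge in the cut of $f$, so $S\cap Z_f\neq\emptyset$.

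Let $r$ be the node of $\Gamma_F$ nearest the root, and put
$$S'=(S\cap C_r)\cup\{u_f:\ f\text{ is an edge of }\Gamma_F\text{ at }r\}.$$
The image of $F$ in $G^r$ is a witness for $S'$. Consider the trace of $S'$ in $T_r$ together with all the trees $T_s$ for $s\in\Gamma_F-r$. This subforest of $T$ has at most $2^h$ components, since the joining edges connect each $T_s$ to the trace of $S'$. Each of its bags meets $S$, and every vertex of $S$ lies in one of its bags. The trace of $S$ therefore has at most $2^h$ components. ∎

**Theorem 1.** *For every $k\ge2$ there is a constant $c_k$ such that $\tau(G)\le c_k\,\nu(G)$ for all $G\in\mathcal B_k$.*

**Proof.** By Lemmas 3 and 4, $G$ has a $(b,2^k)$-decomposition with $b$ depending only on $k$. By Lemma 1, the trace of every MPCVS has at most $2^k$ components. Sets with disjoint traces are disjoint. Proposition 2 therefore gives at most $2\cdot4^k\nu(G)$ nodes meeting all these traces. The union of their bags meets every MPCVS, so we may take $c_k=2\cdot4^kb$. ∎

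**Remark 1.** Lemma 1 uses only the zero pattern of $L$. Theorem 1 therefore holds, with the same constant, for any real symmetric matrix whose off-diagonal entries vanish on non-edges of $G$, with $\tau$ and $\nu$ defined from its eigenvector supports. This includes weighted Laplacians and adjacency matrices.

### 3.3 Algorithm and Examples

The decomposition lets us select leaders without listing the MPCVSs. We use the reweighting method of Brönnimann and Goodrich [19].

**Algorithm I**

1. Input $G\in\mathcal B_k$ of order $n$. Construct a $(b,d)$-decomposition $T$ with $d=2^k$, and assign each vertex to one node whose bag contains it.
2. For $t=1,2,\dots$, give all vertices weight 1 and perform steps 3–5 up to $\lfloor6t\ln n\rfloor+1$ times.
3. Let $w$ be the total weight. Choose at most $2dt$ nodes of $T$ whose removal leaves components of weight at most $w/(2dt)$. Let $Y$ be the union of their bags.
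4. If $Y$ is a leader set, output $Y$ and stop.
5. Otherwise find an MPCVS $S$ disjoint from $Y$, and double the weights on $S$.

**Theorem 2.** *For fixed $k$ and $G\in\mathcal B_k$, Algorithm I runs in polynomial time and returns a leader set of size at most $2^{k+1}b\,\tau(G)$.*

**Proof.** The construction in Lemma 4 has recursion depth at most $k$. It uses flow computations, the depth-first search forest of Lemma 3, and tree decompositions of bounded width [20]. So it takes polynomial time.

For step 3, root $T$ and repeatedly choose a lowest node whose remaining subtree weighs more than $w/(2dt)$, discarding that subtree. Step 4 is Kalman's rank test on an integer matrix. For step 5, enlarge $Y$ greedily to a maximal set that is not a leader set. Its complement is an MPCVS.

The trace of $S$ avoids the chosen nodes and has at most $d$ components. So $S$ weighs at most $w/(2t)$, and after $j$ doublings the total weight is at most $ne^{j/(2t)}$. If $t\ge\tau(G)$, some vertex of a minimum leader set then has weight at least $2^{j/t}$. Since $\ln2-\frac12>\frac16$, this forces $j\le6t\ln n$. The algorithm therefore stops with $t\le\tau(G)$, and $|Y|\le2dtb$. ∎

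For example, Theorems 1 and 2 apply to the following classes. Each has bounded treewidth.

- Cacti, since they have no three edge-disjoint paths between two vertices.
- Graphs that become forests after deleting a bounded number of vertices, since a $k$-braid has $\lceil k/2\rceil$ disjoint cycles.
- Graphs of bounded treewidth and bounded degree, since hubs have degree at least $k$.
- Subdivisions of graphs with no path of $k$ edges, for fixed $k\ge3$, since hubs would be original vertices lying on one path.

## 4 Minimal Perfect Critical Vertex Sets of Subdivided Webs

Fix a $q$-web and suppress its vertices of degree 2. The result is a connected multigraph $H$ with paths $P_1,\dots,P_q$. It has no loops, since every edge lies on one of these paths. Each vertex $v$ is a leaf or has degree $d_v\ge3$, and in the second case we call it a *branch vertex*. Every edge has a branch vertex as an end.

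Let $H$ have $m$ edges. For integers $\ell_e\ge4$, let $H(\ell)$ be obtained by replacing each edge $e$ by a path of length $\ell_e$. If all $\ell_e$ are large, this is a subdivision of the web. A vector on $H(\ell)$ is *active* on $e$ if it does not vanish identically on that path, ends included. We will choose $\ell$ so that every eigenvector is active on all edges of some $P_i$.

### 4.1 Spectral Properties

**Lemma 5.** *The Laplacian of $H(\ell)$ has no eigenvalue in $[4,\,4.3]$.*

**Proof.** Let there be $s$ branch vertices. Deleting their rows and columns leaves tridiagonal blocks with diagonal entries at most 2 and adjacent entries $-1$. Their eigenvalues are less than 4. By interlacing, at most $s$ eigenvalues of $L$ are at least 4.

The closed neighborhoods of the branch vertices are disjoint and have no edges between them. The principal submatrix on the neighborhood of $v$ has the eigenvalue
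$$\tfrac12\Big(d_v+2+\sqrt{d_v^2+4}\Big)\ge\tfrac12\big(5+\sqrt{13}\big)>4.3 .$$
By interlacing again, at least $s$ eigenvalues of $L$ exceed $4.3$. ∎

Write $\lambda=2-z-z^{-1}$. If $\lambda$ is an eigenvalue, both choices of $z$ are algebraic integers. Assume for now that $z$ is an algebraic integer other than $0,\pm1$.

An *arc* $a$ is an edge of $H$ with a direction, and $\bar a$ is its reverse. Let $y_a(s)$ be the value of $y$ at distance $s$ along $a$. The equations $Ly=\lambda y$ at the vertices of degree 2 say that
$$y_a(s)=\alpha_az^s+\alpha_{\bar a}z^{\ell_a-s}\tag{1}$$
for unique numbers $\alpha_a$. We use (1) to define $y_a(s)$ for all integers $s$.

Put $\beta_a=z^{\ell_a}\alpha_{\bar a}$. For each arc $a$ leaving $v$,
$$y_v=\alpha_a+\beta_a,\qquad y_a(1)=zy_v+(z^{-1}-z)\beta_a .$$
The equation $(d_v-\lambda)y_v=\sum_ay_a(1)$ at $v$ thus becomes $y_v=t_v\sum_a\beta_a$, where
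$$t_v=\frac{1+z}{1+(d_v-1)z},\qquad r_v=t_v-1=\frac{(2-d_v)z}{1+(d_v-1)z}.\tag{2}$$
The denominators do not vanish at algebraic integers.

Introduce a variable $x_e$ for each edge, shared by its two arcs, and define a matrix $U$ indexed by arcs. If $a'$ ends at the vertex $v$ where $a$ starts, put $U_{aa'}=r_vx_{a'}$ when $a'=\bar a$, and $U_{aa'}=t_vx_{a'}$ otherwise. All other entries are zero. Put
$$D(z,x)=\det(I-U),\qquad \phi(z)=\big(z,(z^{\ell_e})_e\big).$$
At the point $\phi(z)$, the vertex conditions are equivalent to $\alpha=U\alpha$. Hence
$$\lambda\text{ is an eigenvalue}\iff D(\phi(z))=0.\tag{3}$$

Every term of $D$ other than 1 is, up to sign, a product of weights of closed walks in $H$ that together repeat no arc. A walk receives the factor $x_e$ for each traversal of $e$, the factor $r_v$ for each reversal at $v$, and the factor $t_v$ for each other passage through $v$. In particular, $D$ has degree at most 2 in each $x_e$.

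Let $\widetilde D\in\mathbb Q[z,x]$ be $D$ multiplied by the least common denominator of its coefficients in $\mathbb Q(z)$. Since $D(z,0)=1$, it has no nonconstant factor in $z$ alone. Let $W_e\subseteq(\mathbb C^*)^{1+m}$ be the set where all coefficients of $\widetilde D$, as a polynomial in $x_e$, vanish. Put $W=\bigcup_eW_e$. This set is defined over $\mathbb Q$ and does not depend on $\ell$.

If an eigenvector is inactive on $e$, then $\alpha$ vanishes on both arcs of $e$, so $\alpha=U\alpha$ remains true for every value of $x_e$. Therefore
$$\text{some eigenvector for }\lambda\text{ has an inactive edge}\ \Longrightarrow\ \phi(z)\in W.\tag{4}$$

**Lemma 6.** *The set $W$ has codimension at least 2.*

**Proof.** Otherwise $\widetilde D$ has a factor $\Phi$ involving some but not all of the edge variables. Since $H$ is connected, there are edges $e=uv$ and $f=vw$ such that $\Phi$ involves $x_e$ but not $x_f$. Set all other edge variables to zero and work over $\mathbb C(z)$. Then $D$ becomes $D_0+D_1x_f+D_2x_f^2$, where
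$$D_0=1-r_ur_vx_e^2 .$$
All the functions in (2) are nonzero, because no degree equals 2. So $D_0$ has the full degree 2 in $x_e$, and the specialization $\Phi_0$ of $\Phi$ keeps its positive degree in $x_e$. It divides $D_0$, $D_1$ and $D_2$.

If $w=u$, the expansion in closed walks gives $D_1=-2t_ut_vx_e$. If $w\ne u$, it gives
$$D_2=-r_vr_wD_0-t_v^2r_ur_wx_e^2 .$$
In both cases $\Phi_0$ divides a power of $x_e$. This is impossible, since it also divides $D_0$. ∎

By Lemma 6, the projection of $W$ to the $x$-coordinates is not dense. Fix a nonzero polynomial $\Pi(x)$ vanishing on it. Also apply Proposition 4 to $W$. This gives finitely many pairs $(\zeta,\Lambda)$, and each $\Lambda$ has rank at least 2. For $\gamma\in\mathbb Z^{1+m}$ and $\mu\in\mathbb Q^m$, write
$$\gamma[\mu]=\gamma_0+\sum_e\gamma_e\mu_e .$$
We say that $\Lambda$ *vanishes at* $\mu$ if $\gamma[\mu]=0$ for all $\gamma\in\Lambda$.

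Choose spanning trees $H_0,H_1,\dots,H_q$ of $H$, with $P_i\subseteq H_i$ for $i\ge1$. Define
$$\mu^i_e=\begin{cases}-\frac12&\text{if }i\ge1\text{ and }e\text{ is an end edge of }P_i,\\ 0&\text{for the other edges of }H_i,\\ 1&\text{for edges outside }H_i.\end{cases}$$

**Lemma 7.** *No $\Lambda$ vanishes at $\mu^0$, and each $\Lambda$ vanishes at no more than one of $\mu^1,\dots,\mu^q$.*

**Proof.** Otherwise some $\Lambda$ vanishes at $\mu=\mu^0$ or at $\mu=\frac12(\mu^i+\mu^j)$ with $1\le i<j$. In either case $\mu_e\ge-\frac14$ on leaf edges, $\mu_e\ge0$ on the other edges, and every cycle has an edge with $\mu_e>0$. The point
$$(z,x)=\zeta\cdot\big(s^4,(s^{4\mu_e})_e\big)$$
lies in $W$ for all $s\ne0$. So $D$ vanishes there for all small $s\neq0$.

Let $s\to0$. Then $t_v\to1$ and $r_v\to0$, and $x_e$ stays bounded on non-leaf edges. A closed walk using a leaf edge $e$ reverses at the leaf, where $r_v=z$. This excursion contributes $zx_e^2=O(s^2)$. A closed walk using no leaf edge either reverses somewhere or contains a cycle, so it too has a factor tending to zero. All weights of closed walks therefore tend to zero, and $D\to1$. This is a contradiction. ∎

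### 4.2 Choice of the Path Lengths

Let $J\ge1$ be at least the number of pairs $(\zeta,\Lambda)$, and fix a basis of each $\Lambda$. Choose a positive integer $K$ divisible by all of the following:

- $(4Jq)!$ and the order of every $\zeta$;
- every nonzero integer $2\gamma[\mu^i]$, where $0\le i\le q$ and $\gamma$ is a basis vector;
- one nonzero $2\times2$ minor of each basis.

Choose distinct primes $p_1,\dots,p_q$ not dividing $K$, and put $Q=K^2p_1\cdots p_q$.

**Lemma 8.** *There are integer vectors $\ell$, with all entries arbitrarily large, satisfying the following conditions.*

*(A) $\ell\equiv\mu^0\pmod{K^2}$, and $\ell\equiv\mu^i\pmod{p_i}$ for $1\le i\le q$.*

*(B) For each $\Lambda$, the number $\gcd\{\gamma[\ell]:\gamma\in\Lambda\}$ is divisible by no prime $p\nmid Q$ and by no $p_i^2$.*

*(C) $\Pi\big((z^{\ell_e})_e\big)\neq0$ whenever $0<|z|\le3/5$.*

**Proof.** By the Chinese remainder theorem, some $\ell^*$ with large entries satisfies (A). Put $\ell=\ell^*+Qu$, where $u$ is uniformly random in $\{1,\dots,X\}^m$, and let $X\to\infty$.

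Fix $\Lambda$ and the two basis vectors $\gamma,\gamma'$ of its chosen minor. They are independent modulo every prime not dividing $K$. For $p\nmid Q$, the congruences $\gamma[\ell]\equiv\gamma'[\ell]\equiv0\pmod p$ are therefore inconsistent, or determine two coordinates of $u$ modulo $p$ from the others. They hold with probability at most
$$(1/p+1/X)^2\le2/p^2+2/X^2 .$$
With probability $1-O(1/X)$ we have $\gamma[\ell]\ne0$, and then only primes $p=O(X)$ can divide it. All the primes concerned exceed $4Jq$. Summing over them and over all $\Lambda$, the first part of (B) fails with probability at most $2J/(4Jq)+O(1/X)\le\frac14+O(1/X)$.

For each $i$, one of $\gamma,\gamma'$ has an edge coordinate not divisible by $p_i$, say $\gamma_e$. The condition $p_i^2\mid\gamma[\ell]$ allows at most one residue of $u_e$ modulo $p_i$, given the other coordinates. So the second part of (B) fails with probability at most $J\sum_i(1/p_i+1/X)\le\frac14+O(1/X)$.

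Finally, the substitution in (C) turns the monomials of $\Pi$ into powers of $z$. If their exponents differ pairwise by more than a constant depending on $\Pi$, the lowest power dominates and (C) holds. This happens with probability $1-O(1/X)$. For large $X$, all the conditions hold with positive probability. ∎

Fix such an $\ell$, large enough that $H(\ell)$ is a subdivision of the web.

**Lemma 9.** *Let $z\neq\pm1$ be a root of unity and let $\lambda=2-z-z^{-1}$.*

*(i) If $z^{K^2}=1$, then $\lambda$ is not an eigenvalue. In particular, 2 is not an eigenvalue.*

*(ii) If $z$ has order $p_i$ or $2p_i$, then every eigenvector for $\lambda$ is active on all edges of $P_i$.*

*(iii) If $z$ has order $2p_i$, then some eigenvector for $\lambda$ is supported on the subdivided path $P_i$ and vanishes at all branch vertices.*

**Proof.** Let $Ly=\lambda y$ and let $e=vw$ be an edge of $H$. We use three facts. The first two follow from (1), and the third from (1) and the equation at $v$.

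(a) If $z^{\ell_e}=\pm1$, then $y_w=z^{\ell_e}y_v$.

(b) If $z^{2\ell_e}\ne1$ and $y_v=y_w=0$, then $e$ is inactive.

(c) If $y_v=0$, then $v$ is not incident with exactly one active edge.

(i) By (A), $z^{\ell_e}=1$ on $H_0$ and $z^{\ell_e}=z$ elsewhere. By (a), $y$ takes one value $c$ on all $n_H$ vertices of $H$. Add the equations $\sum_a(y_v-y_a(1))=\lambda y_v$ over these vertices. An edge of $H_0$ contributes $2c-y_a(1)-y_a(-1)=\lambda c$. Any other edge contributes zero, because $y_a(1)=y_a(\ell_a)=c$ for both of its arcs. Thus $(n_H-1)\lambda c=n_H\lambda c$, and $c=0$.

By (b), the active edges form a subforest of $H_0$. By (c) it has no leaves, so $y=0$. The value $\lambda=2$ corresponds to $z$ of order 4, and $4\mid K$.

(ii) We have $z^{\ell_e}=\pm1$ on all edges of $H_i$ except the two end edges of $P_i$. By (a), $|y_v|$ is the same at all vertices of $H$ other than the ends of $P_i$. If this value is nonzero, every edge is active.

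If it is zero, then (b) applies to the edges outside $H_i$, where $z^{2\ell_e}=z^2\ne1$. So the active edges of an eigenvector form a nonempty subforest of $H_i$. By (c), its only possible leaves are the ends of $P_i$. Hence it is $P_i$.

(iii) Number the vertices of the subdivided path $P_i$ by $s=0,\dots,n-1$. Put $y(s)=z^{s+1}+z^{-s}$ on this path and zero elsewhere. Then $y(0)\ne0$, and the formula satisfies
$$y(s-1)+y(s+1)=(2-\lambda)y(s).$$
By (A), $p_i\mid n$. So the formula gives $y(-1)=y(0)$ and $y(n)=y(n-1)$, which yields the equations at the two leaves.

At each branch vertex of the path, $2s+1$ is an odd multiple of $p_i$. Hence $y(s)=0$ and $y(s-1)+y(s+1)=0$, which is the equation there. Vertices off the path have only neighbors of value zero. So $Ly=\lambda y$. ∎

**Lemma 10.** *If an eigenvector for $\lambda=2-z-z^{-1}$ has an inactive edge, then $z$ has order $p_i$ or $2p_i$ for some $i$.*

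**Proof.** The eigenvectors for 0 are constant, and 4 is not an eigenvalue by Lemma 5. So $z\ne\pm1$. By (4), both $\phi(z)$ and $\phi(z^{-1})$ lie in $W$.

Suppose that $z$ is not a root of unity. By Kronecker's theorem, it has a Galois conjugate $z'$ off the unit circle. The number $2-z'-1/z'$ is conjugate to $\lambda$, so it is an eigenvalue. It lies outside $[0,4]$, and therefore exceeds $4.3$ by Lemma 5. Thus $z'$ is real and $|z'|+1/|z'|>2.3$, so one of $z',1/z'$ has modulus less than $3/5$. Since $W$ is defined over $\mathbb Q$, both $\phi(z')$ and $\phi(1/z')$ lie in $W$. This contradicts (C).

Hence $z$ is a root of unity, and for some pair $(\zeta,\Lambda)$ we have $z^{\gamma[\ell]}=\zeta^\gamma$ for all $\gamma\in\Lambda$. Write $z=z_0z_1$, where the order of $z_0$ has only prime factors dividing $K$, and the order of $z_1$ is coprime to $K$. Since $\zeta^K=1$,
$$z_0^{\gamma[\ell]}=\zeta^\gamma,\qquad z_1^{\gamma[\ell]}=1\qquad(\gamma\in\Lambda).\tag{5}$$
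In particular, $\phi(z_0)\in W$.

By Lemma 7, some basis vector $\gamma$ has $\gamma[\mu^0]\ne0$, and this integer divides $K$. By (A), $\gamma[\ell]=\gamma[\mu^0](1+Kj)$ for an integer $j$. Now $z_0^{K\gamma[\ell]}=1$, and $1+Kj$ is coprime to the order of $z_0$. So $z_0^{K^2}=1$. If $z_0\ne\pm1$, then $D(\phi(z_0))=0$ and (3) contradict Lemma 9(i). Hence $z_0=\pm1$ and $z_1\neq1$.

By (5) and (B), the order of $z_1$ is a product of distinct primes $p_i$. If $p_i$ is one of them, then (A) gives $p_i\mid2\gamma[\mu^i]$ for every basis vector $\gamma$. Since $p_i\nmid K$, all these integers are zero, so $\Lambda$ vanishes at $\mu^i$. By Lemma 7, this happens for only one $i$. ∎

**Theorem 3.** *Every $q$-web has a subdivision $G$ with $\nu(G)=1$ and $\tau(G)\ge q/2$.*

**Proof.** Take $G=H(\ell)$. By Lemmas 10 and 9(ii), every eigenvector is active on all edges of some $P_i$. Any two of these paths share an edge, so any two eigenvectors are active on a common edge $e$.

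Take three consecutive inner vertices of the path replacing $e$. Since 2 is not an eigenvalue, the recurrence $y(s-1)+y(s+1)=(2-\lambda)y(s)$ shows that an eigenvector vanishing at two of them is inactive on $e$. Each of our two eigenvectors thus vanishes at no more than one of the three, and their supports meet. So $\nu(G)=1$.

Lemma 9(iii) gives one eigenvector for each $P_i$. These vanish at the branch vertices, and no edge lies on three of the paths. So no vertex lies in more than two of their supports, and $\tau(G)\ge q/2$. ∎

**Remark 2.** The largest eigenvalue multiplicity is another familiar lower bound on $\tau$. For these graphs it is at most 2. Indeed, an eigenspace of dimension at least 3 contains a nonzero vector inactive on any prescribed edge, which is impossible by Lemmas 10 and 9(ii).

### 4.3 Equivalence Characterization

**Lemma 11.** *For every $q\ge2$ there is a planar $q$-web of maximum degree 3. Moreover, every $k$-braid with $k\ge\binom q2+2$ contains a $q$-web.*

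**Proof.** Draw $q$ segments that cross pairwise at distinct interior points. Split each crossing into two adjacent vertices, each receiving two consecutive edges of the crossing. Both segments then use the new edge. This gives the planar web, as in [10].

In the braid, number the paths of each link by $1,\dots,k$, and note that $k\ge q$. Put $s=\binom q2$, and index the links $B_2,\dots,B_{s+1}$ by the pairs $i<j$ in $\{1,\dots,q\}$. In the link indexed by $i<j$, let both $P_i$ and $P_j$ follow path $i$, and let every other $P_h$ follow path $h$. Extend the resulting $q$ paths by distinct edges of $B_1$ at $v_1$, and by distinct edges of $B_{s+2}$ at $v_{s+1}$. Their union is a $q$-web. ∎

**Theorem 4.** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs and subdividing edges. The following are equivalent.*

*(i) There is a constant $c$ such that $\tau(G)\le c\,\nu(G)$ for all $G\in\mathcal G$.*

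*(ii) The number $\tau(G)$ is bounded over the graphs $G\in\mathcal G$ with $\nu(G)=1$.*

*(iii) For some $k$, every graph in $\mathcal G$ has treewidth less than $k$ and contains no $k$-braid.*

**Proof.** Theorem 1 shows that (iii) implies (i), and (i) clearly implies (ii).

If (iii) fails, then $\mathcal G$ has unbounded treewidth or contains $k$-braids for arbitrarily large $k$. A subdivision of a $q$-web is a $q$-web. So, by Proposition 5 and Lemma 11, $\mathcal G$ contains a $q$-web for every $q$. It also contains the subdivisions given by Theorem 3, and (ii) fails. ∎

**Corollary 1.** *Each of the following classes contains graphs with $\nu=1$ and arbitrarily large $\tau$: planar graphs of maximum degree 3, graphs of treewidth at most 2 and pathwidth at most 3, and subdivisions of outerplanar graphs.*

**Proof.** Apply Theorem 3 to the planar webs of Lemma 11, and to webs inside the two kinds of braids described in Section 2.1. A subdivided chain of copies of $K_{2,k}$ is series–parallel, so its treewidth is at most 2. It also has a path decomposition in which each bag consists of two consecutive hubs and at most two other vertices. ∎

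## 5 Conclusion

Disjoint MPCVSs are the most direct evidence that a network needs many leaders. For classes closed under subgraphs and subdivision, Theorem 4 determines when this evidence is always available. If the class has bounded treewidth and excludes large braids, disjoint MPCVSs account for the number of leaders up to a constant factor, and Algorithm I finds a leader set of the right order. Otherwise they give no upper bound at all.

The constant $c_k$ from our proof grows very quickly, and its true growth remains open. We also give no bound on the order of the graphs in Theorem 3. Finally, the negative direction needs closure under subdivision. In particular, we do not know whether $\tau$ is bounded by a function of $\nu$ on outerplanar graphs themselves.
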